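# Near-Optimal Blacklisting of a Spreading Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compromised host can compromise its neighbours, so by the time noisy alerts justify blacklisting it, the attacker has moved on. We study how much of a network must be lost in order to stop such an attacker. The network is any graph with $n$ nodes and maximum degree $d$, the attacker is fully adaptive, and compromise raises a node's mean alert score by $\Delta$. Over polynomial horizons, a polynomial-time algorithm (Cordon) loses only $O(\log n)$ nodes per break-in in expectation, for every fixed $d$ and $\Delta>0$. In contrast, every rule that judges nodes separately loses $\Omega(n/\log n)$ nodes on some networks of degree three. We also prove a matching lower bound. For fixed $d\ge3$, the worst-case minimax loss per break-in is $e^{\Theta(1/\Delta^2)}\log n$ nodes. For general $d$, a single break-in can be confined to $n^{o(1)}$ nodes on every network exactly when $\log d=o(\Delta\sqrt{\log n})$.

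## I. Introduction

We study the *response* problem of an operator who receives a noisy score from every node of a network and may permanently blacklist nodes. Dimitrakakis and Mitrokotsa [1] formulated this as a stopping problem with hidden rewards, with malware-infected hosts as one motivating application. In their model the type of a node never changes, and their algorithms judge each node separately.

Malware, however, spreads, and this creates two difficulties. First, singling out one node among $n$ takes order $\Delta^{-2}\log n$ readings, which is enough time to cross a network of logarithmic diameter. Second, blacklisting destroys evidence. A removed node emits no signals, so an attacker who runs through a region just before its removal leaves almost no trace. It is therefore unclear whether weak signals allow containment at all.

We show that they always do when the degree is bounded, and we determine the order of the cost. Sections II and III describe the model and the loss. Section IV gives the main algorithm, and Section V sharpens the dependence on the degree for a single break-in. Section VI contains the lower bounds and Section VII concludes. The lemmas are proved in the appendix.

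### A. Background

Intrusion response is often modelled as a partially observable decision process or game [2], [3]. The usual aim is to compute good policies for a specified model, whereas we seek loss bounds for arbitrary networks.

Our observation model is standard in work on network cascades. Zou *et al.* [4] study quickest detection of a spreading event. Sridhar and Poor [5] locate the source of a deterministic cascade on trees and lattices. The closest result is that of Sridhar, Routtenberg and Poor [6]. Under conditions on the topology, they estimate a random susceptible–infected cascade before it affects polylogarithmically many nodes. These works concern inference. Here the cascade must be stopped, it reacts to our actions, and those actions censor the data.

On the control side, the firefighter problem [7] assumes that the infection is visible. Hoffmann and Caramanis [8] show that noise can prevent fast curing when the curing rate is limited. We place no limit on the rate of removals, but each removal is a permanent loss.

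Several of our tools have precedents. Scanning connected sets, and second-moment lower bounds with random paths, are used in [9], [10]. Counting connected sets with many errors is familiar from fault tolerance [11]. Responding at several scales is in the spirit of Gács [12]. The main new ingredient is a way of scheduling removals so that the attacker cannot keep hiding behind them.

### B. Our contributions

Suppose the attacker breaks in at most $k$ times during $T$ steps, at times and places of its choice. Without knowing $k$, Cordon loses at most
$$1+k\ln(nT)\,\exp\big(\tilde O(\ln^2 d/\Delta^2)\big)$$
nodes in expectation (Theorem 1). The factor hidden by the tilde is logarithmic squared, and it is bounded for fixed $d$. For $k=1$ it can be removed for all $d$, at the price of an arbitrarily small extra power of $\ln(nT)$ (Theorem 2).

Conversely, on trees and on regular graphs of large girth, every policy loses order $k\ln n\,\exp(\Omega(\ln^2 d/\Delta^2))$ nodes, until the loss per break-in reaches a fixed power of $n$ (Theorem 3). Thus the cost is logarithmic in the network size but superpolynomial in the degree. Finally, node-by-node rules, which include all those of [1], can be exponentially worse (Theorem 4).

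## II. Preliminaries

The network is a graph $G$ with $n\ge4$ nodes and degrees at most $d$, where $d\ge3$. All nodes start out honest and *present*. At each step $t=1,\dots,T$ the attacker moves, the present nodes emit signals, and the operator blacklists any set of nodes. A blacklisted node is absent from then on.

**Assumption 1.** At step $t$ the attacker may compromise any present honest nodes that have a present neighbour compromised before $t$. It may also compromise arbitrary present honest nodes, at most $k$ in total. We call these break-ins *entries*. Compromised nodes remain malicious.

**Assumption 2.** Given the past and the attacker's move at step $t$, the signals $x_{v,t}\in[0,1]$ of the present nodes are independent. Their means are at most $u$ for honest nodes and at least $u+\Delta$ for malicious nodes.

The operator knows $G,T,u,\Delta$ and observes only the signals. The attacker knows the policy and the entire past. It may also choose the signal distributions, subject to Assumption 2.

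Throughout, $c$ and $C$ are positive absolute constants, and
$$b=d+2,\qquad h=\ln b,\qquad \sigma=h/\Delta^2,\qquad m=\lceil\log_b(nT)\rceil .$$
A ball of radius $r$ in $G$ has at most $b^r$ nodes.

## III. The loss model

A *casualty* is a node that is ever compromised or blacklisted. Let $N$ be the number of casualties, and let $M$ be the number of pairs $(v,t)$ with $v$ malicious and present at step $t$.

Following [1], a present honest node earns $g_{\mathcal U}$ per step, and a present malicious node costs $\ell_{\mathcal Q}$ per step. The loss relative to an undisturbed network, and hence relative to any oracle, is at most
$$g_{\mathcal U}TN+\ell_{\mathcal Q}M .$$
Conversely, each casualty in the first half of the horizon forfeits at least $g_{\mathcal U}T/2$. An oracle that sees the types has at most $k$ casualties. We therefore study
$$W(\pi)=\sup_{\text{attackers}}\mathbb E_\pi N .$$
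Our main upper bound covers $M$ as well.

## IV. The Cordon Algorithm

Divide time into $E=\lceil T/s\rceil$ *epochs* of $s$ steps. For the analysis we let the last epoch run to completion. Nodes are blacklisted only at the ends of epochs.

A *cell* is a pair $(v,e)$ with $v$ a node and $1\le e\le E+1$, and $e$ is its *layer*. It is adjacent to $(v,e\pm1)$ and to $(v',e)$ for each neighbour $v'$ of $v$. This graph has degrees at most $b$. Distances and connectivity of cells refer to it, whether or not the nodes are present.

The cell $(v,e)$ is *flagged* if $v$ is present in epoch $e$ and its average signal in that epoch is at least $u+\Delta/2$. The algorithm grows a set $\Sigma$ of *convicted* cells and removes the nodes around it. We write $\Sigma_e$ for this set after epoch $e$.

> **Algorithm 1 (Cordon).** Set $\varepsilon=1/(100J)$, $s=\lceil2800J\sigma\rceil$ and $\Sigma=\emptyset$. At the end of each epoch $e$:
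>
> 1. While possible, add to $\Sigma$ a connected set $S$ of unconvicted cells in layers $\le e$ that has at least $\varepsilon|S|$ flags and satisfies either $|S|=m$, or $|S|<m$ and $S$ is adjacent to $\Sigma$.
> 2. Blacklist nodes according to the chosen schedule.
>
> **Colour schedule.** Set $J=1$ and $w=(d+2)(s+1)$. Fix a proper colouring of $G$ by $0,\dots,d$. Blacklist $v$ if its colour is $e \bmod (d+1)$ and $\operatorname{dist}((v,e),\Sigma)\le2w$.
>
> **Dyadic schedule.** Let $J$ be the least positive integer with $2^J>\lceil2800J\sigma\rceil$, and set $w=s$. Let $\nu(e)$ be the largest $j\le J$ such that $2^j$ divides $e$. Blacklist $v$ if $\operatorname{dist}((v,e),\Sigma)\le r_e:=3s(1+\nu(e))$.

By Lemma 6 there are at most $2nT(bnT)^2$ candidate sets $S$, so the running time is polynomial in $n$ and $T$.

Both schedules limit the destruction of evidence. The first never removes two neighbours at once. The second follows small removals by larger ones, which catch an attacker who hid behind the small ones.

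The analysis first controls the noise, then the number of convictions, and finally the spread of the attack.

Call $(v,e)$ an *error* if $v$ is present in epoch $e$ and either it is honest throughout the epoch but flagged, or it was compromised before the epoch but is not flagged. A set of cells is *noisy* if at least a fraction $\gamma$ of its cells are errors. Let $\mathcal G$ be the event that no connected set of $m$ or more cells is noisy.

**Lemma 1.** *Suppose that $s\gamma\Delta^2/2\ge Ah$ with $A\ge7$. Fix a cell in layer $e$. Given the history before epoch $e$, the expected number of noisy connected sets of size $j$ that contain this cell and lie in layers $\ge e$ is at most $b^{(3-A)j}$. Moreover, $\mathbb P(\mathcal G^c)\le2(nT)^{-3}$.*

For Algorithm 1 we take $\gamma=\varepsilon/2$ and $A=7$.

To follow the attack, assign to each node compromised by spreading one neighbour that compromised it. The *trail* of an entry consists of the cells $(v,e+1)$ such that $v$ descends from that entry and is malicious and present at some step of epoch $e$.

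A trail is a tree, rooted at the first cell of the entry node. The parent of $(v,e+1)$ is $(v,e)$ if $v$ was compromised before epoch $e$. Otherwise it is $(v',e+1)$, where $v'$ compromised $v$. Each cell has at most $d+1$ children, and a descending path makes at most $s$ moves within one layer. Let $\mathcal T$ be the union of the trails.

We distinguish two kinds of trail cell.

- The cell $(v,e+1)$ is a *ghost* if $v$ is blacklisted at the end of epoch $e$. A ghost has no child in the next layer. Every other trail cell in layers $\le E$ is flagged or is an error.
- A cell in layer $e$ is *early* if its trail has fewer than $m$ cells in layers $<e$. Whether a cell is an early trail cell is determined before epoch $e$. Since the attack advances at most $s$ links per epoch, a trail has at most $2mb^s$ early cells.

**Lemma 2.** *(a) A connected set $S$ in layers $\le e$ that is disjoint from and adjacent to $\Sigma_e$ has at most $3\varepsilon|S|$ flags. (b) On $\mathcal G$, we have $|\Sigma_E|\le|\mathcal T|/\gamma$.*

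The next lemma is the main step. It says that the attacker can get far from its early cells only with the help of many errors.

**Lemma 3.** *On $\mathcal G$, under either schedule, every trail cell $z$ has an early ancestor $y$ (possibly $z$ itself) for which one of the following holds:*

1. *$z$ is at most $21Jw$ generations below $y$;*
2. *$y$ and $z$ lie in a noisy connected set that has no cell in a layer before that of $y$.*

**Theorem 1.** *With the better of the two schedules, on every network and against every attacker,*
$$\mathbb E(N+M)\le1+k\ln(nT)\exp\big(C\,h\sigma\min\{d,\ln^2\sigma\}\big).$$

*Proof.* For a cell $y$, let $Y_y$ be the total size of the noisy connected sets that contain $y$ and have no cell in an earlier layer. By Lemma 1, its expectation given the history before the epoch of $y$ is at most $\sum_j jb^{-4j}\le1$. Lemma 3 gives
$$|\mathcal T|\,\mathbf 1_{\mathcal G}\le\sum_y\mathbf 1\{y\text{ is early}\}\,(b^{21Jw}+Y_y).$$
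Each indicator is determined by that same history, so
$$\mathbb E\big[|\mathcal T|\mathbf 1_{\mathcal G}\big]\le2kmb^s(b^{21Jw}+1).$$

At most $|\mathcal T|$ nodes are compromised, and $M\le s|\mathcal T|$. Every blacklisted node is within $7Jw$ links of the node of a convicted cell. Hence on $\mathcal G$, Lemma 2(b) gives
$$N+M\le(1+s+b^{7Jw}/\gamma)\,|\mathcal T|.$$
Since $N+M\le2nT$ always, $\mathcal G^c$ contributes at most $1$ to the expectation. Thus $\mathbb E(N+M)\le1+km\,b^{O(Jw)}$. Finally, $Jw=O(d\sigma)$ for the colour schedule and $Jw=O(\sigma\ln^2\sigma)$ for the dyadic schedule. ∎

## V. A single entry

When there is only one entry, the operator can try to end the attack with one removal, and double the radius whenever this fails. This eliminates the factor $\min\{d,\ln^2\sigma\}$.

> **Algorithm 2.** Fix $\eta\in(0,1]$. Set $A=19/\eta$, $s=\lceil8A\sigma\rceil$ and $\rho_j=2^{j-1}(8s+\lceil\eta\log_bm\rceil)$. In round $j=1,2,\dots$:
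>
> 1. Wait for an *alarm*: the end of the first epoch at which some connected set of $m$ cells from this round is at least half flagged. Let $X$ consist of its nodes and all blacklisted nodes.
> 2. While possible, add to $X$ a path of $\rho_j$ nodes that is disjoint from $X$, adjacent to $X$, and at least half flagged in the current epoch.
> 3. Blacklist every node within distance $\rho_j$ of $X$.

Here Lemma 1 applies with $\gamma=1/4$. Put $a_0=1$ and $a_j=a_{j-1}mb^{2\rho_j}$.

**Lemma 4.** *Let $k=1$. On $\mathcal G$, there are at most $a_j$ casualties by the end of round $j$. The probability that $\mathcal G$ holds and a malicious node survives the $j$-th removal is at most $a_jb^{(3-A)\rho_j}$.*

**Theorem 2.** *For $k=1$, Algorithm 2 satisfies, on every network,*
$$W\le(\ln nT)^{1+2\eta}\exp(Ch\sigma/\eta).$$

*Proof.* On $\mathcal G$, an alarm requires a present malicious node. So there are no further casualties after a removal that leaves none. Lemmas 1 and 4 give
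$$\mathbb EN\le1+a_1+\sum_{j\ge1}a_{j+1}a_jb^{(3-A)\rho_j}.$$
Since $m\le b^{\rho_1/\eta}$ and $j\rho_1\le\rho_j$, we have $a_j\le m^jb^{4\rho_j}\le b^{5\rho_j/\eta}$. The $j$-th summand is therefore at most $b^{-\rho_j}$, and the sum is at most $1$. Finally, $a_1\le m^{1+2\eta}b^{16s+2}$. ∎

## VI. Lower bounds

In this section $\Delta\le1/2$. Signals are Bernoulli, with mean $1/2$ for honest nodes and $1/2+\Delta$ for malicious nodes. Let $n$ exceed a sufficiently large absolute constant. For Lemma 5 and Theorem 3, assume $d\le n^{1/40}$ and set $D=d-1$ and
$$K=\Big\lfloor\frac{\log_Dn}{40}\Big\rfloor,\qquad j_0=\lceil\log_DK\rceil,\qquad \tau=\min\Big\{\Big\lfloor\frac{\ln D}{128\Delta^2}\Big\rfloor,\Big\lfloor\frac{\log_Dn}{16}\Big\rfloor\Big\}.$$
Then $D^{j_0+\tau}\le DKn^{1/16}\le n^{1/8}$.

Consider the following random *plan* on a complete $D$-ary tree, in which depth $i$ is reached at step $i+1$. The attacker enters at the root and compromises the $K$ leftmost nodes at depth $j_0$, together with their ancestors. For $\tau$ further levels, each child of a compromised node is compromised independently with probability $D^{-3/4}$.

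This process grows exponentially, but two independent copies of it overlap very little, which makes it hard to detect. Let $P_1$ be the law of the tree's signals in steps $1,\dots,j_0+\tau$ when the plan is unhindered. Let $P_0$ be their law when the tree is not attacked.

**Lemma 5.** $\mathbb E_{P_0}\big[(dP_1/dP_0)^2\big]\le n^{1/4}$.

**Theorem 3.** *Let $T\ge\ln n$ and $1\le k\le n^{1/8}$. Suppose that $G$ contains at least $n^{3/4}/3$ vertex-disjoint complete $D$-ary trees of depth $\lfloor\frac18\log_Dn\rfloor$. Then every policy, randomised or not, has*
$$W\ge c\,k\min\{n^c,\ \ln n\cdot e^{ch\sigma}\}.$$

The complete $D$-ary tree satisfies the hypothesis. So does every $d$-regular graph of girth above $\frac14\log_Dn$, as one sees by greedily packing balls.

*Proof.* We may assume $W\le n^{1/4}$. The attacker selects $k$ of the trees uniformly at random and follows an independent plan in each, as far as possible.

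Fix one selected tree. Let $F$ be the event that one of its nodes is blacklisted by the end of step $j_0+\tau$. Until that happens the plan is unhindered. So $\mathbb P(F)$ can be computed by drawing this tree's signals from $P_1$.

Drawing them from $P_0$ instead gives the game in which only the other $k-1$ trees are attacked. In that game at most $W$ nodes are blacklisted in expectation, and our tree is uniform among the unattacked trees. There $F$ has probability at most $4n^{-1/2}$. By Cauchy–Schwarz and Lemma 5, $\mathbb P(F)\le2n^{-1/8}$.

Let $Z$ be the number of planned nodes at depth $j_0+\tau$ in this tree. Its mean is $\mu=KD^{\tau/4}$. By Lemma 8 with $a=D^{1/4}\ge2^{1/4}$, we have $\mathbb EZ^2\le7\mu^2$. Hence
$$\mathbb E[Z\mathbf 1_{F^c}]\ge\mu-\sqrt{7\mu^2\,\mathbb P(F)}\ge\mu/2 .$$
Summing over the selected trees gives
$$W\ge\frac{k\ln n}{160\ln D}\,D^{\tau/4}.$$

It remains to simplify this bound. If $\tau$ equals the second term in its definition, then $D^{\tau/4}\ge n^{1/128}$. Otherwise put $\xi=\ln^2D/\Delta^2$, which is within a constant factor of $h\sigma$. If $\tau=0$, then $\ln D\le32$ and $\xi\le4096$. If $\tau\ge1$, then $D^{\tau/4}/\ln D\ge e^{\xi/1024}/\xi\ge ce^{\xi/2048}$. The claim follows in each case. ∎

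Let $W^*$ be the largest value of $\inf_\pi W(\pi)$ over networks and values of $u$, for given $n,d,\Delta,k,T$. For $\ln n\le T\le n^{O(1)}$ and the parameter ranges above, Theorems 1–3 have two consequences.

- For fixed $d$, and $n$ large in terms of $d$ and $\Delta$,
$$W^*=k\ln n\cdot e^{\Theta(1/\Delta^2)}.$$
- For $k=1$, uniformly in $d$ and $\Delta$,
$$\ln W^*=\Theta\Big(\ln\ln n+\min\Big\{\frac{\ln^2d}{\Delta^2},\ \ln n\Big\}\Big).$$

Finally, we show that evidence must be pooled across nodes. A policy is *node-by-node* if its decisions about each node depend only on that node's signals and on a random seed. The rule may differ between nodes, and the seed may be shared.

**Theorem 4.** *Let $G$ be connected and vertex-transitive with diameter $\delta<T$, and let $k\ge1$. Every node-by-node policy has $W\ge n/(2\delta+3)$.*

*Proof.* Let $p_v$ be the probability that $v$ is blacklisted when there is no attack, so that $\sum_vp_v\le W$. Draw in advance an honest and a malicious signal for every node and step.

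Choose two nodes independently and uniformly, and a uniform shortest path $v_0,\dots,v_l$ between them. The attacker enters at $v_0$ and tries to compromise $v_i$ at step $i+1$. Let $F_i$ be the event that the rule for $v_i$ removes it by step $i+1$ when given its first $i$ honest signals followed by a malicious one. One signal has likelihood ratio at most $2$, so given the path, $\mathbb P(F_i)\le2p_{v_i}$.

Now let the attacker spread from $v_0$ along all links at once. If no $F_i$ occurs, it still reaches each $v_i$ exactly at step $i+1$, so $v_l$ is a casualty. This attack does not depend on $v_l$, so $v_l$ is a casualty with probability at most $W/n$. By transitivity, each node lies on the path with probability at most $(\delta+1)/n$. Thus $1-W/n\le2(\delta+1)W/n$. ∎

Cube-connected cycles are vertex-transitive, with degree three and diameter $O(\log n)$. On them, for fixed $\Delta$, $k=1$ and polynomial $T>\delta$, node-by-node rules lose $\Omega(n/\log n)$ nodes while Cordon loses $O(\log n)$.

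## VII. Conclusion

Arbitrarily weak signals suffice to contain an adaptive attacker on any network of bounded degree, at a logarithmic cost per entry. The order of this cost is optimal, and so is the order of its exponent in the signal strength.

One gap remains. For growing $d$, we do not know whether the bound $k\ln(nT)e^{O(h\sigma)}$ holds, since Theorems 1 and 2 each miss it slightly. Our numerical constants are also far too large for direct deployment. Natural next steps are to allow signals that are correlated across nodes, and to limit the number of nodes that can be monitored at once.

## Appendix A. Proofs

**Proof of Lemma 1.** Fix a set $U$ of nodes and condition on the history before epoch $e$. We bound the probability that all cells of $U\times\{e\}$ are errors, so we may assume that these nodes are present.

If $v$ is already malicious, put $\zeta_{v,t}=u+\Delta-x_{v,t}$. Otherwise put $\zeta_{v,t}=(x_{v,t}-u)\mathbf 1\{v\text{ is honest at }t\}$. Given the past and the attacker's move at step $t$, these variables are independent, have nonpositive means, and lie in intervals of length $1$. Applying Lemma 7 at each step of the epoch,
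$$\mathbb E\exp\Big(2\Delta\sum_{v\in U}\sum_t\zeta_{v,t}\Big)\le e^{|U|s\Delta^2/2}.$$
If all the cells are errors, the double sum is at least $|U|s\Delta/2$. By Markov's inequality this has probability at most $p^{|U|}$, where $p=e^{-s\Delta^2/2}$.

Conditioning layer by layer, any $i$ given cells in layers $\ge e$ are all errors with probability at most $p^i$. So a given set of $j$ cells is noisy with probability at most $2^jp^{\gamma j}\le b^{(1-A)j}$. Lemma 6 now gives the first claim. Every set has a cell in its earliest layer, so
$$\mathbb P(\mathcal G^c)\le nT\sum_{j\ge m}b^{-4j}\le2(nT)^{-3}.\qquad∎$$

**Proof of Lemma 2.** (a) For $|S|\le m$, this holds because step 1 has terminated. For larger $S$, traverse a spanning tree by a walk with $2|S|-1$ entries. Cut the walk into at most $3|S|/m$ pieces of at most $m$ entries each. Each piece extends within $S$ to a connected set of exactly $m$ cells, which has fewer than $\varepsilon m$ flags.

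(b) A component of $\Sigma_E$ is a disjoint union of sets added in step 1, and the first of these has size $m$. At least a fraction $\varepsilon=2\gamma$ of its cells are flagged. On $\mathcal G$, less than a fraction $\gamma$ are errors. For each flagged cell $(v,e)$ that is not an error, $(v,e+1)\in\mathcal T$. ∎

**Proof of Lemma 3.** Put $R=7Jw$. Under either schedule, a ghost in layer $e+1$ is within distance $R$ of $\Sigma_e$. We work within the trail of $z$.

*Step 1: first contact.* Let $e^\circ$ be the first epoch $e$ such that some cell of the trail in layers $\le e$ is within $R$ of $\Sigma_e$. Put $e^\circ=E+1$ if there is none.

The part of the trail in layers $<e^\circ$ is connected, has no ghosts, and avoids $\Sigma_{e^\circ-1}$. If it had $m$ or more cells, then on $\mathcal G$ a connected subset of size $m$ would have been convicted. So all trail cells in layers $\le e^\circ$ are early. This settles the case $e^\circ=E+1$.

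Otherwise, consider the trail cells in layers $\le e^\circ$ that are within $R$ of $\Sigma_{e^\circ}$. Let $z_0$ be one that is nearest to $z$ in the tree, and let $z_0,\dots,z_l=z$ be the tree path. It ascends to a cell $y$ and then descends. The cell $y$ is an early ancestor of $z$, and no cell of the path lies in an earlier layer. It suffices to show that the path is noisy when $l\ge21Jw$.

*Step 2: clean indices.* Call $i\in[w,l-4w]$ *clean* if, for every $j\in[w,i]$, fewer than $j/8$ of the cells $z_{i-j+1},\dots,z_i$ are errors. Let $e_i$ be the larger of $e^\circ$ and the layer of $z_i$. Then $z_0,\dots,z_i$ lie in layers $\le e_i$. Also $e_i\le E$, because more than $s$ cells follow $z_i$.

*Claim.* Let $i$ be clean, let $a\le i-w$, and let $z_a$ be within $R$ of $\Sigma_{e_i}$. If no two consecutive cells among $z_{a+1},\dots,z_i$ are ghosts, then $\operatorname{dist}(z_i,\Sigma_{e_i})<w$.

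Suppose not. If some of $z_a,\dots,z_i$ lie in $\Sigma_{e_i}$, increase $a$ to the last such index. We still have $j:=i-a\ge w$. The cells $z_{a+1},\dots,z_i$ are unconvicted, and their number of flags exceeds
$$j-\frac{j+1}2-\frac j8\ge\frac j4 .$$
Adding at most $R$ unconvicted cells along a shortest path makes this set adjacent to $\Sigma_{e_i}$, within layers $\le e_i$. By Lemma 2(a) it has at most $3\varepsilon(j+R)\le24\varepsilon Jj<j/4$ flags. This contradiction proves the claim.

For clean $i$, the layer of $z_i$ exceeds $e^\circ$. Otherwise the choice of $z_0$ would exclude ghosts among $z_1,\dots,z_i$, and the claim with $a=0$ would then contradict that choice. So $z_i$ lies on the descending part of the path, and its layer is $e_i$.

*Step 3: there are no $5Jw$ consecutive clean indices.*

Consider first the colour schedule. A parent and its child are never both ghosts. If they share a layer, their nodes have different colours, and otherwise the parent is not a ghost. So for a clean index $i$ with layer $e$, the claim with $a=0$ gives $\operatorname{dist}(z_i,\Sigma_e)<w$.

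Since $l-i\ge(d+2)(s+1)$, the path later moves from some $(v,e+d+1)$ to $(v,e+d+2)$. Thus $v$ is present in epoch $e+d+1$. But for every $e'\in[e,e+d]$,
$$\operatorname{dist}((v,e'),\Sigma_{e'})\le w+(d+2)s+d\le2w.$$
One of these epochs has the colour of $v$, so $v$ is blacklisted by the end of epoch $e+d$. This contradiction shows that there are no clean indices at all.

Now consider the dyadic schedule, where $w=s$. Let $i$ be clean with layer $e$. The path later moves from some $(v,e+1)$ to $(v,e+2)$. This node $v$ survives epoch $e$ and is within $2s$ links of the node of $z_i$. Hence
$$\operatorname{dist}(z_i,\Sigma_e)>r_e-2s\ge s.\tag{1}$$

One of $z_{i-s+1},\dots,z_i$ must therefore be a ghost. Otherwise the claim would contradict (1), with $a$ the index of the last ghost before $z_i$, or $a=0$ if there is none. Let the last ghost at or before $z_i$ lie in layer $f+1$. Then $\operatorname{dist}(z_i,\Sigma_e)\le r_f+s$. With (1) this gives $r_e<r_f+3s$, that is,
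$$\nu(e)\le\nu(f).\tag{2}$$

Let $I$ be an interval of clean indices, and let $f_1+1<f_2+1<\cdots$ be the layers containing ghosts with index in $I$. Successive ghosts in $I$ are at most $s$ indices apart, so $f_{t+1}-f_t\le s<2^J$. For each $e\in(f_t,f_{t+1}]$, applying (2) to the last index in layer $e$ gives $\nu(e)\le\nu(f_t)$.

In fact $\nu(f_{t+1})<\nu(f_t)$. Both values cannot equal $J$, since $f_{t+1}-f_t<2^J$. If both equalled some $j<J$, then $f_t+2^j$ would lie between $f_t$ and $f_{t+1}$ and have a larger value of $\nu$.

So there are at most $J+1$ such layers. Each has at most $s+1$ cells of the path, and each index of $I$ is fewer than $s$ places after a ghost. Therefore
$$|I|\le s-1+2s(J+1)<5Js.$$

*Step 4: counting errors.* Start a pointer at $l-4w$. While it is at least $6Jw$, Step 3 provides an index $i$ that is not clean among the $5Jw$ indices ending at the pointer. Choose $j\ge w$ such that $z_{i-j+1},\dots,z_i$ contain at least $j/8$ errors, and move the pointer to $i-j$.

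Each move lowers the pointer by at most $5Jw+j\le6Jj$, and the chosen intervals are disjoint. So the path has at least $(l-10Jw)/(48J)$ errors. For $l\ge21Jw$, this is at least $(l+1)/(96J)\ge\gamma(l+1)$. ∎

**Proof of Lemma 4.** We show by induction that, on $\mathcal G$, the casualties after round $j$ form a connected set of size at most $a_j$.

At the start of the round, give each present malicious node its own trail, rooted in the round's first layer. In round 1, use the trail of the entry. There are at most $a_{j-1}$ trails, and they have no ghosts in the layers of this round.

Let $e$ be the last epoch of the round. On $\mathcal G$, each trail has fewer than $m$ cells before layer $e$, since otherwise the alarm would have come sooner. So its cells in layers $\le e$ are early, and it accounts for at most $2mb^{2s}$ nodes compromised by the end of epoch $e$. If the horizon ends without an alarm, we are done.

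Otherwise, let $Y$ consist of the casualties so far and the nodes of the alarm set. On $\mathcal G$ the alarm set includes a compromised node. So $Y$ is connected, and $|Y|\le3a_{j-1}mb^{2s}$.

Suppose step 2 adds $\alpha$ nodes. At least $\alpha/2$ of them are flagged, and each flagged one is an error or belongs to $Y$. Together with $Y$ they form a connected set in layer $e$. On $\mathcal G$, therefore,
$$\alpha/2\le|Y|+m+(|Y|+\alpha)/4 .$$
This gives $|Y|+\alpha\le22a_{j-1}mb^{2s}\le a_{j-1}mb^{\rho_j}$. Step 3 preserves connectivity and multiplies the size by at most $b^{\rho_j}$, which completes the induction.

Now suppose that a malicious node survives step 3. In the tree recording which node compromised which, follow the path to it from a compromised node of $X$. More than $\rho_j$ nodes follow the last node in $X$, and all of them are present. Fewer than half of the first $\rho_j$ of them are flagged, because step 2 has terminated. At most $2s$ were compromised during epoch $e$, since the path consists of at most two ancestral chains. So at least $\rho_j/2-2s\ge\rho_j/4$ of them are errors.

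Their cells thus form a noisy connected set of size $\rho_j$ in layer $e$ that contains an early cell of this round. When the round starts with at most $a_{j-1}$ trails, there are at most $2a_{j-1}mb^s\le a_j$ early cells, each determined before its epoch. Summing Lemma 1 over these cells gives the stated probability. ∎

**Proof of Lemma 5.** The likelihood ratio of one malicious signal has second moment $1+4\Delta^2\le e^{4\Delta^2}$ under the honest law. So the quantity to be bounded is at most $\mathbb Ee^{4\Delta^2V}$, where $V$ counts the signals that are malicious under both of two independent plans.

For $1\le i\le j_0$, depth $j_0-i$ has $\lceil K/D^i\rceil\le3K2^{-i}$ compromised nodes, each with $\tau+i$ malicious signals. These contribute at most $3K(\tau+2)$ to $V$. The corresponding factor is at most $D^{3K/32}e^{6K}\le D^{9K}$.

Each common node at depth $j_0$ or more contributes a factor of at most $e^{4\Delta^2\tau}\le D^{1/32}$. These nodes form $K$ independent branching processes with $\mathrm{Binomial}(D,D^{-3/2})$ offspring. Let $\phi_i=\mathbb ED^{B_i/32}$, where $B_i$ is the total size of generations $0,\dots,i$ of one process. Then $\phi_0=D^{1/32}$ and
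$$\phi_{i+1}=D^{1/32}\big(1+D^{-3/2}(\phi_i-1)\big)^D .$$
If $\phi_i\le D^{1/4}$, then the inequality $D^{1/4}-1\le\frac14D^{1/4}\ln D$ gives
$$\ln\phi_{i+1}\le\Big(\frac1{32}+\frac{D^{-1/4}}4\Big)\ln D\le\frac{\ln D}4 .$$
Hence $\phi_\tau\le D^{1/4}$, and the total is at most $D^{10K}\le n^{1/4}$. ∎

## Appendix B. Additional results

The following facts are standard.

**Lemma 6.** *In a graph with degrees at most $b$, at most $b^{2j}$ connected sets of size $j$ contain a given vertex.*

Indeed, each such set is the range of a walk of length $2(j-1)$ from that vertex.

**Lemma 7 (Hoeffding [13]).** *If $\zeta$ lies in an interval of length $1$ and $\mathbb E\zeta\le0$, then $\mathbb Ee^{\theta\zeta}\le e^{\theta^2/8}$ for all $\theta\ge0$.*

**Lemma 8.** *Let $Z_t$ be a Galton–Watson process started from one or more individuals, with offspring mean $a>1$ and offspring variance $\beta\le a$. Then $\operatorname{Var}Z_t\le(\mathbb EZ_t)^2/(a-1)$.*

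This follows from the formula $\operatorname{Var}Z_t=Z_0\,\beta a^{t-1}(a^t-1)/(a-1)$.

## References

[1] C. Dimitrakakis and A. Mitrokotsa. Near-optimal blacklisting. arXiv:1208.5641, 2012; *Computers & Security*, 2017.

[2] S. Zonouz, H. Khurana, W. Sanders and T. Yardley. RRE: A game-theoretic intrusion response and recovery engine. *DSN*, 2009.

[3] K. Hammar and R. Stadler. Intrusion prevention through optimal stopping. *IEEE Trans. Network and Service Management*, 2022.

[4] S. Zou, V. Veeravalli, J. Li and D. Towsley. Quickest detection of dynamic events in networks. *IEEE Trans. Information Theory*, 2020.

[5] A. Sridhar and H. V. Poor. Quickest inference of network cascades with noisy information. arXiv:2110.08115.

[6] A. Sridhar, T. Routtenberg and H. V. Poor. Quickest inference of susceptible-infected cascades in sparse networks. arXiv:2302.05418.

[7] S. Finbow and G. MacGillivray. The firefighter problem: a survey of results, directions and questions. *Australasian J. Combinatorics*, 2009.

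[8] J. Hoffmann and C. Caramanis. The cost of uncertainty in curing epidemics. arXiv:1711.00167.

[9] E. Arias-Castro, E. Candès and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 2011.

[10] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

[11] D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Information & Computation*, 2014.

[12] P. Gács. Reliable computation with cellular automata. *J. Computer and System Sciences*, 1986.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 1963.
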